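# Gradient based moment closures for the radiative transfer equation: every nonlinear globally hyperbolic closure breaks waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radiative transfer equation (RTE) is linear, and its smooth solutions stay smooth. Huang, Cheng, Christlieb, Roberts and Yong constructed machine learning (ML) moment closures for it that are dissipative and hyperbolic at every state. We ask whether such a closure can also keep smooth solutions smooth. We prove that this happens only if its coefficients are constant, that is, only for a discrete ordinates method. The key step is a Liouville theorem: a globally defined, linearly degenerate characteristic speed of a moment system is constant. For their network, with any weights that give a nonconstant output, every smooth positive isotropic datum is arbitrarily close in total variation to one whose solution has gradient blow-up in an arbitrarily short time. Restricting the closure to realizable states does not restore global regularity. With three or more moments, no closure that is hyperbolic inside the realizable cone and continuous up to the regular part of its boundary has realizable classical solutions for all smooth realizable data.

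## 1 Introduction

This paper concerns the long time behavior of the gradient based closures of [1, 2, 3]. We determine exactly which globally hyperbolic closures of this type propagate smoothness, as the kinetic equation does. We then treat the same question for closures defined only on realizable moments.

A moment method replaces the RTE by finitely many equations and a closure relation. Linear closures such as $P_N$ preserve smoothness but can lose positivity. Nonlinear closures can create discontinuities that the kinetic solution does not have. This is known for the $M_1$ model [4] and has been observed in computations with higher order $M_N$ models [5].

The approach of [1] expresses the gradient of the unclosed moment through the gradients of the retained moments, with coefficients given by a neural network. In [2], the network is constrained so that the system has a block diagonal symmetrizer at every state. This gives global hyperbolicity and Yong's structural stability condition, and the computed solutions remain stable for long times. Later work controls the characteristic speeds and treats two space dimensions [3, 6, 7]. These closures contain $N+1$ free functions of $N+1$ variables and need not be conservative. It is natural to ask whether this freedom can be used to exclude spurious shocks. To our knowledge, the question has not been considered.

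The existing blow-up theory does not answer it, because that theory assumes some nonlinearity of a characteristic field. John [8] and Hörmander [9] treat genuinely nonlinear systems without sources. Li, Zhou and Kong [10] allow degeneracy of finite order along a rarefaction curve. Bärlin [11] allows a general source and obtains blow-up from simple wave data, provided one field is genuinely nonlinear at an equilibrium; see also [12]. A general system can avoid all these hypotheses. For example, $u_t+(2+\sin w)u_x=0$, $w_t=0$ is nonlinear, strictly hyperbolic everywhere, and has global smooth solutions. Nonlinear moment systems in which every field is linearly degenerate also exist. The weakly hyperbolic quadrature method of moments is one [13], and completely exceptional Monge–Ampère equations give others [14].

We show that global hyperbolicity rules out this possibility for moment systems (Theorem 2.1). The eigenvector of a speed $\lambda$ is the moment vector of a beam with velocity $\lambda$. Under linear degeneracy, adding a beam with velocity $\mu$ therefore cannot move a speed across $\mu$. Any two states differ by $N+1$ beams with freely chosen velocities, and it follows that the speeds are constant. We combine this with a blow-up criterion that needs neither an equilibrium nor genuine nonlinearity at the base state, and that applies to isotropic data (Proposition 2.4 and Corollary 3.1). On the realizable cone the Liouville theorem is false, but we prove that breakdown is still unavoidable (Theorem 2.7).

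Section 2 contains the two theorems. Section 3 applies the first to the network of [2], and Section 4 shows by examples why the hypotheses are needed. Section 5 lists open questions. The longer proofs are in the appendices.

## 2 Wave breaking in gradient based closures

We recall the model and its eigenvectors, and treat globally hyperbolic closures. We then turn to the realizable cone.

### 2.1 Globally hyperbolic closure model

Let $x\in\mathbb T=\mathbb R/\mathbb Z$, and let $\sigma_s(x),\sigma_a(x)\ge0$ be arbitrary smooth functions. Throughout, smooth means $C^\infty$. The RTE in slab geometry is
$$\partial_tf+v\partial_xf=\sigma_s\Big(\frac12\int_{-1}^1f\,dv-f\Big)-\sigma_af,\qquad -1\le v\le1 .$$
Fix $N\ge1$. The Legendre moments $m_k=\frac12\int_{-1}^1 fP_k\,dv$ satisfy
$$\partial_tm_k+\frac{k}{2k+1}\partial_xm_{k-1}+\frac{k+1}{2k+1}\partial_xm_{k+1}=(Sm)_k,\qquad 0\le k\le N,\tag{2.1}$$
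where $m=(m_0,\dots,m_N)^T$, $e_0=(1,0,\dots,0)^T$ and $Sm=\sigma_sm_0e_0-(\sigma_s+\sigma_a)m$. A gradient based closure is a relation
$$\partial_xm_{N+1}=\sum_{j=0}^N\mathcal N_j(m)\,\partial_xm_j .$$
A classical closure $m_{N+1}=F(m)$ is the special case $\mathcal N=\nabla F$. The closed system has the form
$$\partial_tm+A(m)\partial_xm=Sm.\tag{2.2}$$

For a polynomial $p=\sum_{k\le N}c_kP_k$, write $\langle p,m\rangle=\sum c_km_k$. Set
$$r(\mu)=(P_0(\mu),\dots,P_N(\mu))^T,\qquad Q_m=P_{N+1}-\sum_{j=0}^N\mathcal N_j(m)P_j .$$
Since $\langle p,r(\mu)\rangle=p(\mu)$, we call $r(\mu)$ a *beam* with velocity $\mu$. Any $N+1$ beams with distinct real velocities form a basis. The Legendre recurrence gives
$$\langle p,A(m)z\rangle=\langle vp-\kappa Q_m,z\rangle,\tag{2.3}$$
where the constant $\kappa$ is chosen to cancel the term $v^{N+1}$.

The first $N$ rows of $Az=\lambda z$ force $z$ to be a multiple of $r(\lambda)$. The last row then says $Q_m(\lambda)=0$. Hence, as observed in [3], the system is hyperbolic at $m$ exactly when $Q_m$ has distinct real zeros $\lambda_0(m)<\dots<\lambda_N(m)$. We put
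$$r_i(m)=r(\lambda_i(m)),\qquad \gamma_i=r_i\cdot\nabla\lambda_i .$$
The $i$-th field is *linearly degenerate* if $\gamma_i\equiv0$.

Let $\mathcal N$ be smooth and hyperbolic on an open set $\mathcal G$. We say that a smooth solution *breaks* at a time $T_*<\infty$ if, on $[0,T_*)$, it stays in a compact subset of $\mathcal G$ while $\partial_xm$ is unbounded. We write $\|\phi\|_{BV}=\|\phi\|_{L^\infty}+\|\phi'\|_{L^1}$.

**Theorem 2.1.** *Let $\mathcal N$ be smooth and hyperbolic on $\mathcal G$, where either*

*(i) $\mathcal G=\mathbb R^{N+1}$, or*

*(ii) $\mathcal G=\{m_0>0\}$ and $\mathcal N$ depends only on $m/m_0$.*

*Then the following are equivalent:*

*(a) no smooth solution of (2.2) breaks;*

*(b) every field is linearly degenerate;*

*(c) $\mathcal N$ is constant.*

*If $\mathcal N$ is real analytic and nonconstant, then for every smooth datum $m^{\rm in}:\mathbb T\to\mathcal G$ and every $\eta>0$, some smooth datum within $BV$ distance $\eta$ of $m^{\rm in}$ has a solution that breaks before time $\eta$.*

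Case (i) is the setting of [2]. Case (ii) corresponds to networks with normalized inputs, as in [1]. When (c) holds, write $m=\sum f_jr_j$ and $e_0=\sum\omega_jr_j$. Then (2.2) is the discrete ordinates system
$$\partial_tf_j+\lambda_j\partial_xf_j=\sigma_s\Big(\omega_j\sum_lf_l-f_j\Big)-\sigma_af_j .$$

The proof starts from the following observation.

**Lemma 2.2.** *Let $\mathcal G$ be open and convex, and let $\gamma_i\equiv0$ on $\mathcal G$. For all $m\in\mathcal G$ and $\mu\in\mathbb R$, the sign of $\lambda_i-\mu$ (positive, negative or zero) is constant on $\mathcal G\cap(m+\mathbb Rr(\mu))$.*

*Proof.* The speed $\lambda_i$ is constant along each integral curve of $r_i=r(\lambda_i)$, so these curves are straight. If $\lambda_i=\mu$ at one point of the given segment, the maximal integral curve through that point is the whole segment, and $\lambda_i=\mu$ on all of it. Otherwise $\lambda_i-\mu$ is continuous and has no zero on the segment. ∎

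**Proposition 2.3 (Liouville theorem).** *In case (i), $\gamma_i\equiv0$ implies that $\lambda_i$ is constant. In case (ii), if all $\gamma_i$ vanish identically, then all $\lambda_i$ are constant.*

*Proof.* (i) Suppose $\lambda_i(m)>\lambda_i(m')$. Choose
$$\lambda_i(m)>\mu_0>\mu_1>\dots>\mu_N>\lambda_i(m'),$$
and write $m'-m=\sum_js_jr(\mu_j)$. Starting from $m$, add these beams in the order $j=0,\dots,N$. If $\lambda_i>\mu_j$ before step $j$, then by Lemma 2.2 the same holds after it, and so $\lambda_i>\mu_{j+1}$. By induction $\lambda_i(m')>\mu_N$, a contradiction.

(ii) Let $I_i$ be the interval $\lambda_i(\mathcal G)$. If $\mu=\lambda_i(m)$, Lemma 2.2 and scale invariance give $\lambda_i(r(\mu)+m/s)=\mu$ for all $s>0$. Letting $s\to\infty$ yields
$$\lambda_i(r(\mu))=\mu\qquad\text{for all }\mu\in I_i.\tag{2.4}$$
Suppose $I_i$ is not a point. If it had a finite endpoint $\beta$, the smooth function $\mu\mapsto\lambda_i(r(\mu))$ would have value $\beta$ and derivative $1$ at $\beta$. It would then take values on both sides of $\beta$, which is impossible. Thus $I_i=\mathbb R$. For $j\ne i$ and $\mu\in I_j$, (2.4) now gives $\lambda_i(r(\mu))=\lambda_j(r(\mu))$, contrary to hyperbolicity. ∎

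The equation $\gamma_i=0$ is a multidimensional Burgers equation posed in state space. Part (i) is thus related to known results on shock formation and on the regularity of continuous solutions for such equations [15, 16].

The second ingredient holds for any smooth strictly hyperbolic matrix $A$.

**Proposition 2.4.** *Let $A$ be smooth and strictly hyperbolic on an open set $\mathcal G$. Let $m^{\rm in}:\mathbb T\to\mathcal G$ be smooth, and put $m^*=m^{\rm in}(x_0)$. Assume that some $\gamma_i$ does not vanish to infinite order at $m^*$. Let $z=\sum_jz_jr_j(m^*)$ with all $z_j\neq0$.*

*Then for every $\eta>0$ there is a smooth scalar function $\phi$, supported within distance $\eta$ of $x_0$ and with $\|\phi\|_{BV}<\eta$, such that the solution with datum $m^{\rm in}+\phi z$ breaks before time $\eta$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.1.* If $\gamma_i(m^*)\ne0$, apply Proposition 2.4 to the constant datum $m^*$. This shows that (a) implies (b). The speeds determine $Q_m$ and hence $\mathcal N$, so Proposition 2.3 shows that (b) implies (c). Under (c), the system is linear and symmetrizable, so its solutions extend smoothly to all times as $\mathbb R^{N+1}$-valued functions. This gives (a).

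If $\mathcal N$ is analytic and nonconstant, then some $\gamma_i$ is analytic and not identically zero. Since $\mathcal G$ is connected, this $\gamma_i$ vanishes to infinite order nowhere. Proposition 2.4 therefore applies to every datum. ∎

**Remark 2.5.** Part (i) of Proposition 2.3 has a quantitative form. Suppose $a=\lambda_i(m)<b=\lambda_i(m')$, and write $m'-m=\int_a^bg(v)r(v)\,dv$ with $g$ continuous. A polynomial $g$ of degree at most $N$ always exists. Then, on the path $c(s)=m+\int_a^sg\,r\,dv$,
$$\max_{a\le s\le b}|\gamma_i(c(s))|\ge 1/\|g\|_{L^\infty(a,b)} .$$
Indeed, $\psi(s)=\lambda_i(c(s))-s$ vanishes at $a$ and $b$, and $\psi'=g\gamma_i-1$ at each of its zeros. A function with negative derivative at all its zeros has at most one zero. So two different learned values of a speed already give a lower bound on the nonlinearity, whatever the architecture.

**Remark 2.6.** Case (i) extends to ReLU networks. Suppose $\mathcal N$ is hyperbolic and locally Lipschitz on $\mathbb R^{N+1}$, and smooth on an open set $U$ of full measure. The local flow of $r_i$ is bi-Lipschitz, so by Fubini's theorem almost every trajectory lies in $U$ for almost all times. If $\gamma_i=0$ on $U$, then $\lambda_i$ is constant along almost every trajectory, and by continuity along all of them. Lemma 2.2 and Proposition 2.3(i) use nothing more. A nonconstant $\mathcal N$ thus has some $\gamma_i\neq0$ at a point of $U$, and Proposition 2.4 with $\mathcal G=U$ gives breaking solutions.

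### 2.2 Realizable closure model

The proof of Proposition 2.3 passes through unphysical states. We now require hyperbolicity only at physical ones.

Let $\mathcal R$ be the closed convex cone of vectors $\int r\,d\nu$, where $\nu\ge0$ is a finite measure on $[-1,1]$. Let $\Omega$ be its interior. The *index* of an atomic measure counts each atom in $(-1,1)$ twice and each atom at $\pm1$ once. The boundary of $\mathcal R$ consists of the vectors represented by measures of index at most $N$ (see Appendix C). Its *regular part* $\Gamma$ consists of those of index exactly $N$.

A *realizable solution* on $[0,T]$ is a $C^1$ map $m:\mathbb T\times[0,T]\to\mathcal R$ that satisfies the equations (2.1) with $k<N$ everywhere, and the closed last equation wherever $m\in\Omega\cup\Gamma$.

**Theorem 2.7.** *Let $N\ge2$. Let $\mathcal N$ be smooth and hyperbolic on $\Omega$, and continuous on $\Omega\cup\Gamma$. Then at least one of the following holds.*

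*(a) Some smooth datum with values in $\Gamma$ is driven out of $\mathcal R$ immediately, so that it has no realizable solution on any time interval.*

*(b) For every $T>0$, some smooth datum with values in $\Omega$ has no realizable solution on $[0,T]$.*

Thus the boundary condition needed to preserve realizability itself forces breakdown from interior data. No conservation form, scale invariance or bound on the speeds is assumed. For analytic closures, boundary data can be avoided altogether.

**Corollary 2.8.** *Assume in addition that $\mathcal N$ extends analytically across each point of $\Gamma$, and that $\sigma_s,\sigma_a$ are constant. Then for every $T>0$, some smooth datum with values in $\Omega$ has no $C^1$ solution on $[0,T]$ with values in $\Omega$.*

Appendix C proves both statements. Every smooth map $\mathbb T\to\Omega$ is the moment vector of a smooth positive intensity, for instance the maximum entropy ansatz [5]. The RTE has a global smooth positive solution for each such datum.

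## 3 Application to the neural network

In [2, Section 3], a fully connected network $\mathcal M:\mathbb R^{N+1}\to\mathbb R^4$ with tanh activation is followed by softplus and rational operations. The only nonconstant denominator is a positive multiple of the square of a softplus output. Hence $\mathcal N$ is real analytic on $\mathbb R^{N+1}$. The post-processing is injective, so $\mathcal N$ is constant only if $\mathcal M$ is.

For $N\ge3$, [2, Theorem 2.1] provides at every state a symmetric positive definite matrix $A_0=\operatorname{diag}(D,B)$, with $D=\operatorname{diag}(1,3,\dots,2N-5)$, such that $A_0A$ is symmetric. This block structure lets us take the breaking data to be isotropic.

**Corollary 3.1.** *Consider this closure with any weights for which $\mathcal M$ is nonconstant, and with any smooth $\sigma_s,\sigma_a\geq 0$. For every smooth $\rho>0$ and every $\eta>0$, there is a smooth $\tilde\rho>0$ with $\|\tilde\rho-\rho\|_{BV}<\eta$ such that the solution with initial intensity $f(x,v,0)=\tilde\rho(x)$ breaks before time $\eta$.*

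*Proof.* The eigenvectors $r_j$ are orthogonal for the inner product defined by $A_0$. Also $A_0e_0=e_0$, and the first entry of $r_j$ is $1$. The coefficients of $e_0=\sum z_jr_j$ are therefore
$$z_j=\frac{r_j^TA_0e_0}{r_j^TA_0r_j}=\frac1{r_j^TA_0r_j}>0 .$$
By Theorem 2.1 and analyticity, some $\gamma_i$ vanishes to infinite order nowhere. Apply Proposition 2.4 with $m^{\rm in}=\rho e_0$, $z=e_0$ and $\eta<\min\rho$. ∎

The strictly hyperbolic architecture of [3] is covered by Theorem 2.1 for tanh activation, and by Remark 2.6 for ReLU activation.

Our perturbations are small in $BV$ but steep. There is no conflict with stability under perturbations that have small derivatives, or with the computations in [2]. The conclusion is that training cannot remove wave breaking unless it removes the dependence on the state.

## 4 Examples

**Example 4.1 (a nonlinear closure on a half-space).** Theorem 2.1 fails on general half-spaces. Let $\sigma_s=\sigma_a=0$, $L>0$ and $\mathcal G=\{m_N>-L\}$. Let $c$ be the largest zero of $P_N$, and put $y=\langle P_N/(v-c),m\rangle$. Let $F$ be an increasing diffeomorphism from a bounded open subinterval of $(1/(1-c),\infty)$ onto $\mathbb R$. The relations
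$$y=(m_N+L)\tau+F(\tau),\qquad \lambda=c+\frac1\tau,\qquad Q_m=\frac{2N+1}{N+1}(v-\lambda)P_N$$
define a smooth nonconstant hyperbolic closure on $\mathcal G$, with all speeds in $(-1,1)$. By (2.3),
$$\partial_tm_N+\lambda\partial_xm_N=0,\qquad \partial_ty+c\partial_xy+\partial_xm_N=0 .$$
Given the first equation, the second is equivalent to $\partial_t\tau+c\partial_x\tau=0$. One can therefore solve successively for $\tau$, for $m_N$, and for the lower moments, which obey the $P_{N-1}$ system forced by $\partial_xm_N$. Each step is linear, and $m_N>-L$ is preserved. Every smooth datum in $\mathcal G$ has a global smooth solution.

**Example 4.2 (linear degeneracy on the realizable cone).** Let $N=2$ and $u_k=\langle v^k,m\rangle$. Close the system by $u_3=u_1u_2/u_0$, a relation of the Monge–Ampère type discussed in [14]. The speeds are
$$-\sqrt{u_2/u_0},\qquad u_1/u_0,\qquad \sqrt{u_2/u_0}.$$
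They are distinct on $\Omega$. Each is constant along its eigenvector, which is $(1,\lambda,\lambda^2)$ in these variables. Moreover, the tangency condition of Lemma C.1 holds on all of $\Gamma$. So neither genuine nonlinearity nor the boundary obstruction is present. Breakdown occurs nevertheless, by Lemma C.2.

**Example 4.3 (two moments).** Theorem 2.7 is false for $N=1$. The closure $m_2=m_0$ gives a linear system with speeds $\pm1$. It preserves smoothness and the inequalities $m_0\pm m_1\ge0$ that define $\mathcal R$.

## 5 Concluding remarks

A globally hyperbolic gradient based closure either has constant coefficients or breaks waves, whatever the scattering. With three or more moments, the closures on the realizable cone covered by Theorem 2.7 cannot preserve both smoothness and realizability.

Several questions remain. The last equation is in general nonconservative, so continuing a solution past breaking requires a jump condition that training on smooth data does not specify. We do not know whether the boundary regularity assumed in Theorem 2.7 and Corollary 2.8 can be dropped. Finally, Example 4.1 suggests learning linearly degenerate closures on a restricted set of states. Their accuracy has not been studied here.

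## Appendix A. Classical solutions

We use two standard facts for a system that is smooth and strictly hyperbolic on an open set $\mathcal G$; see [17, 18].

**(A1)** A smooth datum $\mathbb T\to\mathcal G$ has a unique maximal smooth solution on an interval $[0,T_*)$. If $T_*<\infty$ and the solution stays in a compact subset of $\mathcal G$, then $\partial_xm$ is unbounded.

**(A2)** Let $m$ be a $C^1$ solution with values in $\mathcal G$ on a trapezoid
$$\{0\le t\le T,\ x_-+c_-t\le x\le x_++c_+t\}.$$
Assume $\lambda_N(m)<c_-$ on the left side and $\lambda_0(m)>c_+$ on the right side. Then $m$ is the only $C^1$ solution with its values on the base.

In (A2), the competing function need only be $C^1$ and solve the system where its values lie in $\mathcal G$. Indeed, if it agrees with $m$ up to some time, then by continuity it remains in $\mathcal G$ slightly longer, and uniqueness applies again.

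## Appendix B. Proof of Proposition 2.4

We show that two characteristics of the $i$-th family would have to cross. The wave decomposition and the estimates in Step 2 follow [8, 9] and the continuous Glimm functional of [19]. The additional idea is to let waves of the other families carry a steep $i$-wave into the region where $\gamma_i\neq0$.

Take $x_0=0$. A star denotes evaluation at $m^*$. Choose a closed ball $\mathcal B\subset\mathcal G$ centered at $m^*$ for which the intervals $\lambda_j(\mathcal B)$ are disjoint, and choose $\Lambda>\max_{j}\max_{\mathcal B}|\lambda_j|$.

**Step 1: the data.** Write
$$\gamma_i(m^*+y)=G(y)+O(|y|^{k+1}),$$
where $G\not\equiv0$ is a homogeneous polynomial of degree $k\ge0$. The numbers $c_j=\lambda_i^*-\lambda_j^*$ are distinct, and $c_j>0$ exactly when $j<i$. For a polynomial $q$ and a number $a$, set
$$y_a(t)=\sum_jz_j\,q(c_jt)\,r_j^*+a\sum_{j<i}z_jr_j^* .$$
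Since all $z_j\ne0$, interpolation lets us choose $q$ with $G(y_0(1))\ne0$. Then $J=\int_0^{t_0}G(y_0(t))\,dt\neq0$ for some $t_0\in(0,1]$. We have
$$\Phi:=\int_0^{t_0}\!\!\int_0^{az_i}G\big(y_a(t)+sr_i^*\big)\,ds\,dt=az_iJ+O(a^2).$$
Fix a small $a$ such that $\Phi<0$.

Let $\theta>0$ be small. All constants below are independent of $\theta$. Measure $x$ and $t$ in units of $\theta^2$, so that the system becomes
$$\partial_tm+A(m)\partial_xm=g,\qquad g=\theta^2S(\theta^2x)m .$$
Let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$. Let $\chi$ be a smooth cutoff, supported in $(-4\Lambda,4\Lambda)$ and equal to $1$ on $[-3\Lambda,3\Lambda]$. Take
$$m(x,0)=m^{\rm in}(\theta^2x)+\theta\varphi(x)z,\qquad \varphi(x)=\chi(x)\big(q(x)+aH(x/\theta^{k+2})\big).$$
The perturbation has $BV$ norm $O(\theta)$. In the original variables its support has length $O(\theta^2)$. It suffices to show that the solution breaks by rescaled time $1$.

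**Step 2: a priori estimates.** Let $\Delta_\tau=\{0\le t\le\tau,\ |x|\le\Lambda(6-t)\}$. Suppose that $\tau\le1$ is less than the lifespan and that $m\in\mathcal B$ on $\Delta_\tau$.

Let $\ell_j$ be the left eigenvectors dual to the $r_j$, and put $w_j=\ell_j(m)\partial_xm$. Then
$$(\partial_t+\lambda_j\partial_x)m=\sum_{l\ne j}(\lambda_j-\lambda_l)w_lr_l+g.\tag{B.1}$$
Equating the mixed derivatives of $m$ gives
$$\sum_j\big(\partial_tw_j+\partial_x(\lambda_jw_j)\big)r_j=\partial_xg-\sum_jw_j\,\nabla r_j\,(\partial_t+\lambda_j\partial_x)m .$$
By (B.1), no square $w_j^2$ occurs on the right. Hence, almost everywhere,
$$\partial_t|w_j|+\partial_x(\lambda_j|w_j|)\le F:=C\Big(\sum_{l<l'}|w_lw_{l'}|+\theta^2(1+|w|)\Big).\tag{B.2}$$

Define
$$E(\tau)=\sum_j\int_{-6\Lambda}^{6\Lambda}|w_j(x,0)|\,dx+\iint_{\Delta_\tau}F .$$
All waves leave $\Delta_\tau$ through its lateral sides. Integrating (B.2) therefore gives $\int|w_j|\,dx\le E$ on every time slice.

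Next let $x=Y(t)$, $0\le t\le\tau'\le\tau$, be a curve in $\Delta_\tau$ with $Y'\in\lambda_l(\mathcal B)$ for some $l\neq j$. Integrate (B.2) over the region to its left if $j>l$, and to its right if $j<l$. This gives
$$\int_0^{\tau'}|w_j(Y(t),t)|\,dt\le CE.\tag{B.3}$$

For $j<l$, let $V(t)=\iint_{x<x'}|w_l(x,t)||w_j(x',t)|\,dx\,dx'$, taken over the time slice. By (B.2),
$$V'\le-\int(\lambda_l-\lambda_j)|w_jw_l|\,dx+2E\int F\,dx .$$
Since $V\ge0$ and $V(0)\le E^2$, we obtain $\iint_{\Delta_\tau}|w_jw_l|\le CE^2$. It follows that
$$E\le C(\theta+E^2+\theta^2E).$$
The function $E$ is continuous and $E(0)\le C\theta$. For small $\theta$ we conclude that $E\le C\theta$.

Now put $d_j=\ell_j(m)(m-m^*)$. Along a $j$-characteristic, (B.1) and (B.3) give $\ell_j\dot m=O(\theta^2)$ and $\int|\dot m|\,dt\le C\theta$. So $d_j$ changes along it by at most
$$C\theta\sup_{\Delta_\tau}|m-m^*|+C\theta^2 .$$
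Initially $d_j=\theta z_j\varphi+O(\theta^2)$. This implies first that $\sup_{\Delta_\tau}|m-m^*|\le C\theta$, and then that
$$m(x,t)=m^*+\theta\sum_jz_j\varphi(\xi_j)r_j^*+O(\theta^2),\qquad \xi_j=x-\lambda_j^*t+O(\theta).\tag{B.4}$$
Here $\xi_j$ is the foot of the $j$-characteristic through $(x,t)$. In particular, $m$ cannot reach $\partial\mathcal B$. The estimates therefore hold for every $\tau\le1$ below the lifespan.

**Step 3: crossing of characteristics.** Suppose the lifespan exceeds $1$. Let $X_1$ and $X_2$ be the $i$-characteristics starting at $0$ and $\theta^{k+2}$, and let $m^{(1)}(t)$, $m^{(2)}(t)$ be the states on them. Uniqueness for ordinary differential equations gives $h=X_2-X_1>0$. Also $h^*=\max_{[0,1]}h=O(\theta)$.

By (B.4), for each $t\in(0,1]$ and as $\theta\to0$,
$$\frac{m^{(1)}-m^*}\theta\to y_a(t),\qquad \frac{m^{(2)}-m^*}\theta\to y_a(t)+az_ir_i^* .\tag{B.5}$$
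Both quotients are uniformly bounded.

Choose coordinates $(s,\zeta)\in\mathbb R\times\mathbb R^N$ near $m^*$ in which $r_i=\partial_s$. Let $\tilde m(t)$ be the state with coordinates $(s(m^{(2)}),\zeta(m^{(1)}))$. Then $h'=I_1+I_2$, where
$$I_1=\lambda_i(\tilde m)-\lambda_i(m^{(1)}),\qquad I_2=\lambda_i(m^{(2)})-\lambda_i(\tilde m).$$

The term $I_1$ is the integral of $\gamma_i$ along the integral curve of $r_i$ from $m^{(1)}$ to $\tilde m$. By (B.5), the signed parameter length of this arc is $\theta(az_i+o(1))$. Thus $\theta^{-k-1}I_1$ is uniformly bounded, and it converges for each $t\in(0,1]$ to the inner integral in $\Phi$.

For $I_2$, note that $\partial_x\zeta(m)$ contains no $w_i$. Hence
$$|I_2|\le C|\zeta(m^{(2)})-\zeta(m^{(1)})|\le C\sum_{j\ne i}\int_0^{h^*}|w_j(X_1(t)+\xi,t)|\,d\xi .$$
Estimate (B.3) applies to each translate $X_1+\xi$, so $\int_0^1|I_2|\,dt\le C\theta h^*$.

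Consequently $h^*\le\theta^{k+2}+C\theta^{k+1}+C\theta h^*$, and so $h^*\le C\theta^{k+1}$. Dominated convergence now gives
$$h(t_0)=\theta^{k+1}\big(\Phi+o(1)\big)<0,$$
a contradiction. The lifespan is therefore at most $1$.

Until that time, $m\in\mathcal B$ for $|x|\le\Lambda(6-t)$. For $|x|\ge\Lambda(4+t)$, (A2) shows that $m$ equals the unperturbed solution, which exists beyond rescaled time $1$ when $\theta$ is small. These two regions cover the circle. So $m$ stays in a compact subset of $\mathcal G$, and it breaks by (A1). ∎

## Appendix C. Proof of Theorem 2.7

We first recall the classical description of $\partial\mathcal R$ [20]. A vector $b=\int r\,d\nu$ lies on the boundary exactly when $\langle p,b\rangle=0$ for some nonzero polynomial $p$ of degree at most $N$ that is nonnegative on $[-1,1]$. Interior zeros of such a $p$ have even multiplicity, so this happens exactly when $\nu$ has index at most $N$. In that case $\nu$ is unique, since beams at the zeros of $p$ are independent.

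For $b\in\Gamma$, let $p_b$ be the product of $(v-\mu)^2$ over the interior atoms $\mu$ and of $1\mp v$ over the atoms at $\pm1$. It has degree $N$, and $\langle p_b,\cdot\rangle$ is nonnegative on $\mathcal R$, positive on $\Omega$, and zero at $b$.

The first lemma is the invariant region condition of Chueh, Conley and Smoller [21], written for moment systems.

**Lemma C.1.** *If alternative (a) fails, then $p_b$ divides $Q_b$ for every $b\in\Gamma$.*

*Proof.* Consider the vectors $r(\mu)$ for all atoms of $b$, together with $r'(\mu)$ for its interior atoms. There are $N$ of them. By Hermite interpolation they form a basis of $Z=\{z:\langle p_b,z\rangle=0\}$. By varying the weights and the interior atoms with $x$, we obtain for each $z\in Z$ a smooth datum $m^{\rm in}:\mathbb T\to\Gamma$ with $m^{\rm in}(0)=b$ and $\partial_xm^{\rm in}(0)=z$. It can be taken analytic near $x=0$.

By (2.3), a solution with this datum satisfies
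$$\partial_t\langle p_b,m\rangle(0,0)=-\langle vp_b-\kappa Q_b,z\rangle+\langle p_b,Sb\rangle,\qquad\kappa\neq0 .\tag{C.1}$$
If $p_b$ does not divide $Q_b$, then $vp_b-\kappa Q_b$ is not a multiple of $p_b$, so it does not annihilate $Z$. We can then choose $z$ so that (C.1) is negative. This makes $\langle p_b,m(0,t)\rangle<0$ for small $t>0$, and (a) holds. ∎

The second lemma adapts the finite propagation argument of Sideris [22]. It uses no regularity of the closure at the boundary.

**Lemma C.2.** *Let $N\ge2$. If $\lambda_N(m^*)<1$ or $\lambda_0(m^*)>-1$ at some $m^*\in\Omega$, then alternative (b) holds.*

*Proof.* We treat the first case; the second is its mirror image. Choose $c\in(0,1)$ and $\Lambda>0$ so that all speeds at $m^*$ lie in $(-\Lambda,c)$. The same bounds hold for a short time along the smooth solution $\bar m$ with constant datum $m^*$. It suffices to consider small $T$.

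Take a smooth $\varphi\ge0$ with integral $1$ and support in $(-T^2,0)$. For $K\ge1$, the datum $m^*+K\varphi(x)r(1)$ takes values in $\Omega$. Suppose it has a realizable solution $m$ on $[0,T]$. By (A2), the difference $d=m-\bar m$ vanishes outside $[-T^2-\Lambda t,\,ct]$. Since $N\ge2$, it satisfies
$$\partial_td_0+\partial_xd_1=-\sigma_ad_0,\qquad \partial_td_1+\tfrac13\partial_x(d_0+2d_2)=-(\sigma_s+\sigma_a)d_1 .$$

Realizability gives $|m_1|\le m_0$, and $\int_{\mathbb T}m_0\,dx\le K+m_0^*$. Hence $\|d_0\|_{L^1}+\|d_1\|_{L^1}\le CK$, with $C$ independent of $K$ and of small $T$. The second equation gives $\int d_1\,dx\ge K(1-CT)$. The first then gives
$$\frac d{dt}\int xd_0\,dx=\int d_1\,dx-\int x\sigma_ad_0\,dx\ge K(1-CT).$$
Initially $\int xd_0\,dx\ge-KT^2$. At time $T$ we have $m_0\ge0$, and $x\le cT$ on the support of $d$. Therefore
$$KT(1-CT)\le\int xd_0(x,T)\,dx\le cKT+C .$$
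This is false when $CT<1-c$ and $K$ is large. ∎

*Proof of Theorem 2.7.* Suppose that both alternatives fail. The ordered zeros $\lambda_j$ of $Q_m$ extend continuously to $\Gamma$. By Lemmas C.1 and C.2, every $b\in\Gamma$ satisfies
$$p_b\mid Q_b,\qquad \lambda_0(b)\le-1,\qquad\lambda_N(b)\ge1 .\tag{C.2}$$

*Even $N$.* Take $b$ with $N/2$ interior atoms. By (C.2), $Q_b$ has $N$ zeros in $(-1,1)$, counted with multiplicity, and two more outside. This is impossible, since its degree is $N+1$.

*Odd $N=2n+1$, with $n\ge1$.* Every $b\in\Gamma$ has $n$ interior atoms and one endpoint atom. By (C.2), the speeds $\lambda_1(b),\dots,\lambda_{N-1}(b)$ are the interior atoms, each repeated twice. In particular,
$$\lambda_1(b)=\lambda_2(b)=\text{the smallest interior atom of }b.\tag{C.3}$$
Moreover, all fields are linearly degenerate on $\Omega$. Otherwise Proposition 2.4 would give solutions in $\Omega$ that break arbitrarily early, and by (A2) alternative (b) would hold.

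Choose $m\in\Omega$ so close to a point of $\Gamma$ that $-1<\lambda_1(m)<\lambda_2(m)<1$. Let $\mu$ be any number in $(\lambda_1(m),\lambda_2(m))$. The ray $m-sr(\mu)$, $s>0$, eventually has negative zeroth moment, so it first meets $\partial\mathcal R$ at some point $b_\mu$. By Lemma 2.2, $\lambda_1<\mu<\lambda_2$ along the ray before that point.

If $b_\mu\in\Gamma$, then continuity and (C.3) show that $\mu$ is an atom of $b_\mu$. This gives $\langle p_{b_\mu},m\rangle=0$, which is impossible for $m\in\Omega$. So $b_\mu$ has index at most $N-1$. Adding the beam back gives a representation of $m$ that has $\mu$ as an atom and index at most $N+1$. Since $m\in\Omega$, the index is exactly $N+1$.

A measure of index $N+1=2n+2$ has either $n+1$ interior atoms, or $n$ interior atoms and both endpoints. Two measures of the same type have at most $N+1$ distinct atoms between them, so they coincide if both represent $m$. Thus $m$ has at most two such representations, and only finitely many $\mu$ can occur as atoms. But $\mu$ was arbitrary in an interval, a contradiction. ∎

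*Proof of Corollary 2.8.* The proof above shows that (b) holds whenever $p_b\mid Q_b$ on all of $\Gamma$. Otherwise, take the datum $m^{\rm in}$ from Lemma C.1 for which (C.1) is negative. For $\delta>0$, the datum $m^{\rm in}+\delta e_0$ takes values in $\Omega$.

The Cauchy–Kovalevskaya theorem, with $\delta$ as a parameter, gives solutions $m^\delta$ of the analytically extended system on a fixed neighborhood of the origin. Choose a small triangle in this neighborhood with base on $t=0$ and apex $(0,t_1)$, where $t_1<T$. We require that its sides move inward faster than the spectral radius of $A$ near $b$, and that $\langle p_b,m^0(0,t_1)\rangle<0$.

For small $\delta>0$, the solution $m^\delta$ then reaches $\partial\mathcal R$ within the triangle. By (A2), any $C^1$ solution with the same datum agrees with $m^\delta$ there up to the first time this happens. Such a solution cannot remain in $\Omega$. ∎
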